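# GANs Training: A Curse of Dimensionality for Learning Rate Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Mounjid proposed to treat the clipped learning rates of GANs training as feedback controls, and suggested that this may compensate for a lack of convexity. This paper quantifies how much compensation is possible in their diffusion model. Consider the normalized game $w^\top A\theta+\frac\rho2(|w|^2-|\theta|^2)$, with $d$ parameters per player and curvature $\rho\ge0$ of the wrong sign. For every $A$, every adaptive policy has long-run mean-square error at least $c(d^2+e^{c\rho d})$. Conversely, for an explicit well-conditioned $A$, any clipping interval, and all small $\rho$, a policy with error at most $Cd^2e^{C\rho d}$ is constructed. The lower bound is then extended, in a weaker form, to general quadratic games with one learning rate per layer.

For GANs training, this means that feedback can stabilize games on which every predetermined positive schedule fails. On the games above, however, polynomial error is attainable only when $\rho=O(\log d/d)$.

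## 1 Introduction

Generative adversarial networks (GANs) are trained by gradient ascent on a discriminator $w$ and gradient descent on a generator $\theta$ (Goodfellow et al., 2014). If the objective is not strictly concave in $w$ and strictly convex in $\theta$, the parameters may circle an equilibrium or spiral away from it.

Guo and Mounjid (2021) approach this difficulty through stochastic control. In their model, training is a diffusion, and each player multiplies its learning rate by an adapted factor clipped to $[u^{\min},u^{\max}]$. They derive feedback formulas for these factors and suggest that good hyper-parameters may resolve the convexity issue. It is then natural to ask what the best possible policy achieves in high dimension.

The closest negative results concern schedules fixed in advance. Shugart and Altschuler (2025) show that no nonnegative schedule makes descent-ascent converge on a bilinear game, because the updates do not contract volume. Ha (2026) proves tight complexity bounds for predetermined non-increasing steps with a fixed ratio between the players. Neither result covers feedback, which can contract volume by using different schedules at different points. Bernasconi et al. (2026) prove an exponential query bound for constrained nonconvex-nonconcave problems. Here the objective is quadratic and known to the controller.

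Related effects are known in physics and control. Ghosh et al. (2022) cool oscillators by a parametric modulation with an adaptive phase. Their simulations with eight modes show that frequency separation limits the cooling, as Sommer and Genes (2019) found for additive feedback. Darvishi and Rodríguez-Lara (2026) derive a cooling limit for two modes sharing an optical channel. Exponential costs are also known for linear systems with few additive inputs (Pasqualetti et al., 2014; Tsiamis et al., 2022). Learning rates multiply both the drift and the noise, so the theory of additive inputs does not apply to them.

**Our work.** With one learning rate per player, Theorem 1 identifies the smallest error over all couplings $A$. It is $\Theta(d^2)$ for bilinear games, and $\exp(\Theta(\log d+\rho d))$ for small nonconvexity $\rho$. Theorem 2 gives lower bounds for every quadratic game whose mean curvature has the wrong sign, with any number of learning rates. To our knowledge, these are the first dimension-dependent lower bounds for arbitrary state-dependent learning rates in this model. They hold game by game, not only in the worst case.

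The exponential bound counts the flows that a policy can generate. This idea comes from data-rate theorems and invariance entropy (Nair and Evans, 2004; Colonius and Kawan, 2009), although no communication constraint is imposed here. The upper bound uses the classical link between layered media and the Szegő recursion (Bruckstein and Kailath, 1987). Its controls are designed through a pair of polynomials, as in quantum signal processing (Rossi et al., 2023).

**Notations.**

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\preceq$ the order on symmetric matrices.
- For a positive definite $n\times n$ matrix $S$, set $[S]=(\det S)^{1/n}$ and $e_S(q)=\exp(-q^\top S^{-1}q/2)$. Minkowski's inequality reads $[S+S']\ge[S]+[S']$.
- $c$ and $C$ are positive constants that depend only on the clipping ratio $a=u^{\min}/u^{\max}\in(0,1)$. They may change from line to line.

## 2 Control Formulation and Main Results

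### 2.1 Controlled Training Dynamics

Let $q=(w,\theta)\in\mathbb R^n$ and $g(q)=\frac12q^\top Hq$ with $H$ symmetric. Define $J$ by $Jq=(\nabla_wg,-\nabla_\theta g)$. Divide the coordinates into $K\ge2$ nonempty groups with coordinate projections $\Pi_k$, and set $U(t)=\sum_ku^k(t)\Pi_k$. Training follows
$$dq=UJq\,dt+\sqrt{\bar\eta}\,U\,dW,\qquad u^k(t)\in[u^{\min},u^{\max}],\tag{1}$$
from an arbitrary fixed point $q(0)$.

With one group per player, (1) is the equation in Section 3.1 of Guo and Mounjid (2021), with identity noise matrices and a constant base rate $\bar\eta$. Their time scale and batch size equations have the same form. The grouping by layers comes from their Section 6.1.

**Optimal error.** A control may be progressively measurable for any filtration in which $W$ is a Brownian motion. Define
$$\mathcal E(g)=\inf_u\ \liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|q(t)|^2\,dt.$$
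The players cooperate in this infimum. A lower bound on $\mathcal E$ therefore applies to any pair of strategies in the learning rate game.

**Normalization.** If $\|H\|\le L$, rescaling time and space reduces (1) to $L=\bar\eta=u^{\max}=1$ and divides $\mathcal E$ by $\bar\eta u^{\max}/L$. This normalization is used from now on, so $u^k\in[a,1]$.

**Assumption 1.** $\|H\|\le1$, and there is $\rho\ge0$ such that $\operatorname{Tr}(\Pi_kJ)\ge\rho\operatorname{Tr}\Pi_k$ for every $k$.

Only the diagonal of the Hessian enters the second condition. Every bilinear game satisfies it with $\rho=0$. Itô's formula gives $\frac d{dt}\mathbb E|q|^2\ge a^2n-2\mathbb E|q|^2$, and hence the elementary bound
$$\mathcal E(g)\ge a^2n/2.\tag{2}$$

**A model family.** For $w,\theta\in\mathbb R^d$, $\rho\ge0$ and $\|A\|^2+\rho^2\le1$, let
$$g_{A,\rho}(w,\theta)=w^\top A\theta+\tfrac\rho2\big(|w|^2-|\theta|^2\big),$$
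with one learning rate per player. Assumption 1 holds with $n=2d$. In singular vector coordinates, (1) splits into modes $z_j=(w_j,\theta_j)$ that share one control:
$$dz_j=U(\rho I+\sigma_jR)z_j\,dt+U\,dW_j,\qquad U=\begin{pmatrix}u^w&0\\0&u^\theta\end{pmatrix},\quad R=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{3}$$
Here $\sigma_1\le\dots\le\sigma_d$ are the singular values of $A$.

### 2.2 Main Results

**Theorem 1.** *Let $d\ge3$.*

*(i) Every game $g_{A,\rho}$ satisfies $\mathcal E(g_{A,\rho})\ge c\,(d^2+e^{c\rho d})$.*

*(ii) Let $A_d$ be diagonal with entries $\sigma_j=(d+j)/(4d)$. If $0\le\rho\le c$, then*
$$\mathcal E(g_{A_d,\rho})\le Cd^2e^{C\rho d}.$$
*This bound is achieved, with $\limsup$ in place of $\liminf$, by a piecewise constant control adapted to $W$.*

**Theorem 2.** *Under Assumption 1,*
$$\mathcal E(g)\ge c\,n^2\exp\big(-7\sqrt{\log n\,\log K}\big).$$
*If moreover $\rho n\ge1$, then*
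$$\mathcal E(g)\ge c\,\exp\Big(\frac{\log^2(\rho n)}{27\log K}\Big).$$

Thus $K=n^{o(1)}$ learning rates leave an error of at least $n^{2-o(1)}$, and Theorem 1(ii) shows that the exponent $2$ is optimal. For fixed $\rho>0$, polynomial error requires $K=n^{\Omega(1)}$.

## 3 Lower Bounds for Adaptive Learning Rates

### 3.1 Angular Momentum

Three modes with close singular values carry an angular momentum that the noise increases and the control can barely reduce.

**Proposition 1.** *$\mathcal E(g_{A,\rho})\ge2a^2\lfloor d/3\rfloor^2$.*

*Proof (For Proposition 1).* Take three consecutive modes. Write $w,\theta\in\mathbb R^3$ for their coordinates, $\Sigma$ for the diagonal matrix of their singular values, and $\delta$ for the largest difference between these values. The vector $\Omega=w\times\theta$ satisfies
$$d\Omega=\big[\rho(u^w+u^\theta)\Omega+u^w(\Sigma\theta)\times\theta-u^\theta w\times(\Sigma w)\big]dt+u^w\,dW^w\times\theta+u^\theta\,w\times dW^\theta.$$
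The two terms containing $\Sigma$ are unchanged if a multiple of $I$ is subtracted from $\Sigma$. Their total norm is therefore at most $\frac\delta2(|w|^2+|\theta|^2)$.

Let $s=(u^w)^2|\theta|^2+(u^\theta)^2|w|^2$, so that $s\ge2a^2|\Omega|$. The diffusion matrix of $\Omega$ has trace $2s$, and its quadratic form at $\Omega$ equals $s|\Omega|^2$. The Itô correction of $Y=(|\Omega|^2+\epsilon)^{1/2}$ is thus
$$\frac sY-\frac{s|\Omega|^2}{2Y^3}\ge\frac s{2Y}\ge a^2\frac{|\Omega|}Y.$$
Almost surely, $\Omega(t)\ne0$ for almost every $t$. To see this, apply the occupation time formula first to $\theta_1$, and then to $w_1\theta_2-w_2\theta_1$, whose bracket has density at least $a^2\theta_1^2$.

Set $Z(T)=\int_0^T\mathbb E(|w|^2+|\theta|^2)\,dt$. Taking expectations and letting $\epsilon\to0$ gives
$$\tfrac12Z'(T)\ge\mathbb E|\Omega(T)|\ge a^2T-\tfrac\delta2Z(T).$$
Hence $Z(T)\ge2a^2\int_0^Te^{-\delta(T-t)}t\,dt$, and $\liminf Z(T)/T\ge2a^2/\delta$. This limit is infinite if $\delta=0$.

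Finally, take $\lfloor d/3\rfloor$ disjoint consecutive triples. Their widths satisfy $\sum\delta_i\le1$, so $\sum1/\delta_i\ge\lfloor d/3\rfloor^2$. ∎

### 3.2 Counting the Flows

Assumption 1 is in force in this part. To a schedule $U$ on a window of length $\tau$, associate
$$\dot G_s=-G_sU_sJ,\quad G_0=I,\qquad V_s=\int_0^sG_tU_t^2G_t^\top dt.$$
Call $(G,V)=(G_\tau,V_\tau)$ the *pair* of the window. Every schedule satisfies
$$\|G_s^{\pm1}\|\le e^s,\qquad 0<\det G\le e^{-a\rho n\tau},\qquad V\succeq\nu I,\quad\text{where }\nu=\tfrac13a^2\min(\tau,1).\tag{4}$$
Give pairs the norm $\max(\|G\|,\|V\|)$. Let $\mathcal N(\tau,\epsilon)$ be the least number of Borel sets of diameter at most $\epsilon$ that cover all pairs.

The first lemma deals with the fact that the control also acts on the noise.

**Lemma 1.** *Let $S,S'$ be deterministic positive definite matrices, and let $f>0$. Let $(G,V)$ be the random pair of a control on $[t,t+\tau]$. Let $B$ be an event on which $S-V\succeq GS'G^\top$ and $[S-V]\le f[S]$. Then*
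$$\mathbb E\big[e_{S'}(q(t+\tau))\mathbf 1_B\,\big|\,\mathcal F_t\big]\le f^{n/2}e_S(q(t)).$$

*Proof (For Lemma 1).* The process $X_s=G_sq(t+s)$ is a martingale with bracket $V_s$. By Itô's formula and the heat equation,
$$M_s=\det(S-V_s)^{-1/2}e_{S-V_s}(X_s)$$
has no drift while $S-V_s$ is positive definite. Stop it when the least eigenvalue of $S-V_s$ is at most $\frac12e^{-2\tau}\lambda_{\min}(S')$. This gives a bounded nonnegative martingale.

Since $V_s$ increases, no stopping occurs on $B$ up to time $\tau$. On $B$ we also have
$$M_\tau\ge f^{-n/2}(\det S)^{-1/2}e_{S'}(q(t+\tau)).$$
Taking conditional expectations proves the claim. ∎

**Proposition 2.** *Let $\tau>0$, $0<r\le1$ and $\epsilon=\nu r^3e^{-3\tau}/8$. Then*
$$\mathcal E(g)\ge\frac\nu{r^2}\Big[n\Big(a\rho\tau+\frac r4\Big)-2\log\mathcal N(\tau,\epsilon)\Big].$$

*Proof (For Proposition 2).* Set $\Lambda=\nu/r^2$ and $\epsilon_1=r\nu e^{-2\tau}/4$. Then $(2e^\tau\Lambda+1)\epsilon\le\epsilon_1$. Make the $\mathcal N=\mathcal N(\tau,\epsilon)$ covering sets disjoint, and choose a pair in each resulting cell. Fix a control, a time $t_0\in[0,\tau)$ and an integer $m$. Write $t_k=t_0+k\tau$ and $q_k=q(t_k)$.

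Consider a deterministic sequence of $m$ cells, with chosen pairs $(\hat G_k,\hat V_k)$. Let $B_k$ be the event that the pair of $[t_{k-1},t_k]$ lies in the $k$-th cell. Starting from $S_m'=\Lambda I$, define backwards
$$S_{k-1}=\hat G_kS_k'\hat G_k^\top+\hat V_k+\epsilon_1I,\qquad S_{k-1}'=(S_{k-1}^{-1}+\Lambda^{-1}I)^{-1}.$$
These matrices are deterministic, and $\frac\nu2I\preceq S_k'\preceq\Lambda I$. On $B_k$, the actual pair $(G,V)$ satisfies
$$GS_k'G^\top\preceq S_{k-1}-V\preceq GS_k'G^\top+2\epsilon_1I\preceq(1+r)\,GS_k'G^\top.\tag{5}$$
Write $s=[S_{k-1}]$. From (4), (5) and Minkowski's inequality,
$$[S_{k-1}-V]\le s-\nu,\qquad[S_{k-1}-V]\le(1+r)e^{-2a\rho\tau}[S_k'],\qquad s\ge[S_{k-1}'](1+s/\Lambda).$$
The Cauchy–Schwarz inequality gives
$$\frac{1-\nu/s}{1+s/\Lambda}\le\frac1{(1+\nu/s)(1+s/\Lambda)}\le\frac1{(1+r)^2}.$$
Multiplying the two bounds on $[S_{k-1}-V]$, we obtain on $B_k$
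$$\Big(\frac{[S_{k-1}-V]}{[S_{k-1}]}\Big)^2\le f_k^2:=\frac{e^{-2a\rho\tau}}{1+r}\cdot\frac{[S_k']}{[S_{k-1}']}.$$

Note that $e_{S_k}(q)e^{-|q|^2/(2\Lambda)}=e_{S_k'}(q)$ for $k<m$. Apply Lemma 1 for $k=m,\dots,1$, and use $\log(1+r)\ge r/2$. This yields
$$\mathbb E\prod_{k=1}^me^{-|q_k|^2/(2\Lambda)}\mathbf 1_{B_k}\le\prod_{k=1}^mf_k^{n/2}\le\Big(\frac{2\Lambda}\nu\Big)^{n/4}\exp\Big(-\frac{mn}2\Big(a\rho\tau+\frac r4\Big)\Big).$$
Sum over the $\mathcal N^m$ sequences of cells and apply Jensen's inequality:
$$\sum_{k=1}^m\mathbb E|q_k|^2\ge m\Lambda\Big[n\Big(a\rho\tau+\frac r4\Big)-2\log\mathcal N\Big]-\frac{n\Lambda}2\log\frac{2\Lambda}\nu.$$
It remains to average over $t_0$, divide by $m$, and let $m\to\infty$. ∎

The positive term in Proposition 2 is proportional to $n$. The covering number has a bound that does not involve $n$.

**Lemma 2.** *Let $\tau,r,\epsilon$ be as in Proposition 2. Let $p\ge1$ be an integer such that*
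$$32e^{6\tau}(2\tau)^p/p!\le\nu r^3.\tag{6}$$
*Then*
$$\log\mathcal N(\tau,\epsilon)\le\Delta_p\log\frac{72e^{6\tau}}{\nu r^3},$$
*with $\Delta_p=2p^2K^p$. For $g_{A,\rho}$, one can take $\Delta_p=8p$.*

*Proof (For Lemma 2).* Expand $G_s=\sum_lG_s^{(l)}$ and $V=\sum_lV^{(l)}$, where
$$G_s^{(l)}=(-1)^l\int_{0<s_1<\dots<s_l<s}U_{s_1}J\cdots U_{s_l}J,\qquad V^{(l)}=\sum_{i+j=l}\int_0^\tau G_s^{(i)}U_s^2G_s^{(j)\top}ds.$$
The term of order $l$ of the pair has norm at most $e^\tau(2\tau)^l/l!$. By (6), the terms with $l\ge p$ contribute at most $e^{3\tau}(2\tau)^p/p!\le\epsilon/4$. The sum of the remaining terms has norm at most $e^{3\tau}$.

This truncated pair lies in a vector space of dimension at most $\Delta_p$ that does not depend on the schedule. Indeed, $G^{(l)}$ is a combination of the $K^l$ products $\Pi_{k_1}J\cdots\Pi_{k_l}J$. Likewise, $V^{(l)}$ is a combination of $(l+1)K^{l+1}$ fixed products. For $g_{A,\rho}$, the truncated $G$ and $V$ are block diagonal. Their blocks are the values at $\sigma_j$ of two $2\times2$ matrix polynomials of degree less than $p$, which gives dimension at most $8p$.

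A ball of radius $e^{3\tau}$ in this space is covered by at most $(1+8e^{3\tau}/\epsilon)^{\Delta_p}$ balls of radius $\epsilon/4$. Doubling their radii covers all pairs. ∎

### 3.3 Proofs of the Lower Bounds

*Proof (For Theorem 1(i)).* For $\tau\ge1$, take $r=e^{-\tau}$ and $p=\lceil(15+\log(96/a^2))\tau\rceil$. Then $(2\tau)^p/p!\le(2e\tau/p)^p\le e^{-p}$, so (6) holds. Lemma 2 gives $2\log\mathcal N\le C_1\tau^2$, with $C_1$ depending only on $a$. By Proposition 2,
$$\mathcal E(g_{A,\rho})\ge\tfrac13a^2e^{2\tau}\,\tau\,(2a\rho d-C_1\tau).$$
If $a\rho d\ge C_1$, the choice $\tau=a\rho d/C_1$ gives $\mathcal E\ge c\,e^{2a\rho d/C_1}$. Otherwise this bound follows from (2). Combine it with Proposition 1. ∎

*Proof (For Theorem 2).* Let $m\ge1$ be an integer, and take $p=m+1$ and $\tau=c_0r^{3/m}$ with $c_0=a^2/(192e^6)$. Since $2^p/p!\le2$, condition (6) holds. Proposition 2 and Lemma 2 give, for all $r\in(0,1]$,
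$$\mathcal E(g)\ge\tfrac13a^2c_0\,r^{-2+3/m}\Big[ac_0\rho n\,r^{3/m}+\frac{nr}4-C_2m^2K^{m+1}\log\frac2r\Big],\tag{7}$$
where $C_2\ge1$ depends only on $a$.

1. Take $r=8C_2m^2K^{m+1}(\log n)/n$, which is at least $2/n$. If $r\le1$, the bracket in (7) is at least $nr/8$, so $\mathcal E\ge c\,n^{1-3/m}/r$. If $r>1$, the same bound follows from (2). Hence
$$\mathcal E(g)\ge\frac{c\,n^2}{n^{3/m}K^{m+1}m^2\log n}.$$
Choose $m=\lceil\sqrt{\log n/\log K}\rceil$ and write $b=\sqrt{\log n\log K}$. Since $2\le K\le n$, we have $n^{3/m}\le e^{3b}$, $K^{m+1}\le e^{3b}$ and $m^2\log n\le Ce^b$. This proves the first bound.

2. Let $X=\rho n$, and note that $X\le n$. If $X\le K^6$ or $X\le C$, the second bound follows from (2). Otherwise take $m+1=\lfloor\log X/(3\log K)\rfloor\ge2$ and $r=X^{-m/9}$. For large $X$, the bracket in (7) is at least
$$ac_0X^{2/3}-CX^{1/3}\log^4X\ge cX^{2/3}.$$
Thus $\mathcal E\ge cX^{2(m+1)/9}$. The claim follows because $m+1\ge\log X/(6\log K)$. ∎

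## 4 A Matching Learning Rate Policy

In this section $\sigma_j=(d+j)/(4d)$. A periodic schedule in resonance with a mode contracts one direction and expands another. The policy first turns every mode exactly onto its contracting direction, and then applies the resonance. The main task is to turn all $d$ modes independently, with one clipped control, in time $O(d)$.

### 4.1 Reduction to a Bilinear Game

Set $D(x)=\operatorname{diag}(e^{x/2},e^{-x/2})$ and $\chi=\min(1,\frac14\log\frac1a)$. The control $U=\sqrt a\,D(2x)$ is admissible when $|x|\le2\chi$. After a constant change of time, (3) becomes
$$dz_j=D(2x)(\rho I+\sigma_jR)z_j\,dt+a^{1/4}D(2x)\,dW_j.\tag{8}$$
Let $\Phi_t(\sigma)$ be the flow of (8) without noise, for the singular value $\sigma$.

A *profile* is a step function $y$ with values in $[-\chi,\chi]$. Its bilinear flow $\Psi_t(\sigma)$ solves $\dot\Psi=\sigma D(2y)R\Psi$ with $\Psi_0=I$, and has determinant one. Given a profile on $[0,T]$, solve backwards
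$$\dot\xi=2\rho\sinh(y+\xi),\qquad\xi(T)=0.\tag{9}$$
Since $\rho\ge0$, the interval $[-\chi,\chi]$ is invariant in reversed time. Hence $x=y+\xi$ is admissible. Differentiating, and using $RD(-\xi)=D(\xi)R$, shows that its flow is
$$\Phi_t(\sigma)=\exp\Big(\rho\int_0^t\cosh x\Big)\,D(\xi(t))\,\Psi_t(\sigma)\,D(-\xi(0)).\tag{10}$$

### 4.2 Independent Rotation of the Modes

Let $\lambda$ be the uniform probability measure on the unit circle. Two classical facts are needed (Simon, 2005, Chapters 1 and 3).

- *Fejér–Riesz factorization.* A positive even trigonometric polynomial of degree at most $l$ equals $|P|^2$ for a unique real polynomial $P$ of degree at most $l$ with $P(0)>0$ and no zeros in the closed disc. This *outer factor* depends continuously on the data.

- *Szegő recursion.* The orthonormal polynomials of a positive even probability density on the circle are real and satisfy
$$\varphi_0=1,\qquad\varphi_{k+1}=\frac{\zeta\varphi_k-\alpha_k\varphi_k^*}{\sqrt{1-\alpha_k^2}},\qquad\varphi_k^*(\zeta)=\zeta^k\varphi_k(1/\zeta),\tag{11}$$
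with $\alpha_k\in(-1,1)$. Let $\psi_k$ solve (11) with $-\alpha_k$ in place of $\alpha_k$. Then $\operatorname{Re}(\psi_N\overline{\varphi_N})=1$ on the circle, and $\psi_0,\dots,\psi_N$ are orthonormal for $|\psi_N|^{-2}d\lambda$.

**Proposition 3.** *There is $T_0\le Cd$ with the following property. For every $\vartheta\in[-2\pi,2\pi]^d$, there is a profile on $[0,T_0]$ such that, for every $j$, $\Psi_{T_0}(\sigma_j)$ is the rotation by $\vartheta_j$ and*
$$\int_0^{T_0}\|\Psi_t(\sigma_j)\|^2dt\le CT_0.$$
*The profile depends continuously on $\vartheta$ in the uniform norm.*

*Proof (For Proposition 3).* Let $M=8d$, $N=6M$, $h=\pi/2$ and $\zeta_j=e^{-2i\sigma_jh}$. The set $\mathcal Z=\{\zeta_j,\bar\zeta_j:j\le d\}$ consists of $2d$ distinct $M$-th roots of unity, each at distance at least $3/4$ from $1$. Small constants $\beta$, and then $\epsilon$, will be chosen in terms of $\chi$ only. In Steps 1–3, $C$ is an absolute constant.

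*Step 1. Interpolating the phases.* For $\omega^M=1$, let $\ell_\omega(\zeta)=\frac1M\sum_{k<M}(\zeta/\omega)^k$. It equals $1$ at $\omega$ and vanishes at the other $M$-th roots of unity. On the circle,
$$\sum_{\omega^M=1}|\ell_\omega|^2=1,\qquad|\ell_\omega(\zeta)|=\frac{|1-\zeta^M|}{M|\zeta-\omega|}.$$
Given $\gamma\in[-\epsilon,\epsilon]^d$, put $\gamma_\omega=\gamma_j$ at $\omega=\zeta_j$ and $\gamma_\omega=-\gamma_j$ at $\omega=\bar\zeta_j$. Define the real polynomial
$$F=1+\sum_{\omega\in\mathcal Z}(e^{i\gamma_\omega}-1)(5\ell_\omega^4-4\ell_\omega^5).$$
Then $F(\zeta_j)=e^{i\gamma_j}$, and $|F-1|\le9\epsilon<1$ on the closed disc. At every $M$-th root of unity, $|F|=1$ and $F'=0$. We claim that, on the circle,
$$\big||F|^2-1\big|\le C\epsilon\,|1-\zeta|^2|1-\zeta^M|^2.\tag{12}$$

The trigonometric polynomial $|F|^2-1$ has degree at most $5M$, is bounded by $27\epsilon$, and vanishes to second order at every $M$-th root of unity. Bernstein's inequality bounds its second derivative by $C\epsilon M^2$. Expanding at the nearest root bounds its modulus by $C\epsilon|1-\zeta^M|^2$. This proves (12) for $|1-\zeta|\ge1/4$.

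If $|1-\zeta|<1/4$ and $\omega\in\mathcal Z$, then $|\ell_\omega|\le2|1-\zeta^M|/M\le2|1-\zeta|$. Thus $|\ell_\omega|^4\le16M^{-2}|1-\zeta|^2|1-\zeta^M|^2$, and summing over $\omega$ proves (12).

*Step 2. A pair of polynomials.* Let $Q_0=\beta(1-\zeta)(1-\zeta^M)$, let $P_0$ be the outer factor of $1+|Q_0|^2$, and set $P=P_0F$. Then $P$ has degree less than $N$, has no zeros in the closed disc, and is positive on $[0,1]$. By (12), the quotient
$$\frac{|P|^2-1}{|Q_0|^2}=1+|P_0|^2\,\frac{|F|^2-1}{|Q_0|^2}$$
is an even trigonometric polynomial. Its values lie in $[1/2,3/2]$ if $\epsilon$ is a small multiple of $\beta^2$. Let $Q$ be $\zeta Q_0$ times its outer factor. Then $\deg Q\le N$, and $Q$ vanishes at $0$, at $1$ and on $\mathcal Z$. On the circle,
$$|P|^2-|Q|^2=1,\qquad|Q|\le3\beta|1-\zeta|.$$
For small $\beta$, the weights $\mu_\pm=|P\pm Q|^{-2}$ therefore satisfy
$$|\mu_\pm-1|\le C\beta|1-\zeta|\le1/2.\tag{13}$$

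By Rouché's theorem, $P+Q$ has no zeros in the closed disc. The function $(P-Q)/(P+Q)$ equals $1$ at the origin and has real part $\mu_+$ on the circle. So $\mu_+$ is a probability density. Let $\varphi_k,\psi_k$ be its polynomials from (11).

For $k<N$, we have
$$\int\zeta^N\overline{(P+Q)}\,\zeta^{-k}\mu_+\,d\lambda=\int\frac{\zeta^{N-k}}{P+Q}\,d\lambda=0.$$
The polynomial $\zeta^N(P+Q)(1/\zeta)$ also has norm one and positive leading coefficient, so $\varphi_N^*=P+Q$. The function $\psi_N^*/\varphi_N^*$ then has real part $\mu_+$ on the circle and equals $1$ at the origin. Hence $\psi_N^*=P-Q$.

*Step 3. Clipping.* Define $y_k=-2\log\varphi_k(1)$, and let $y=y_k$ on $[kh,(k+1)h)$ for $k<N$. Note that $y_0=y_N=0$, since $Q(1)=0$ and $P(1)=1$.

To bound $y_k$, we use Korous's argument (Szegő, 1975, Section 7.1). Let $\kappa_k$ be the leading coefficient of $\varphi_k$. By (11) and (13),
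$$1\le\kappa_k\le\|\varphi_k\|_{L^2(\lambda)}\le1+C\beta.$$
The polynomial $s_k=1+\dots+\zeta^{k-1}$ is orthogonal to $\varphi_k$ for the weight $\mu_+$. Therefore
$$\varphi_k(1)=\kappa_k+\int\varphi_k\overline{s_k}\,d\lambda=\kappa_k+\int\varphi_k\overline{s_k}\,(1-\mu_+)\,d\lambda.$$
Since $|s_k|\le2/|1-\zeta|$, (13) gives $|\varphi_k(1)-1|\le C\beta$. Fix $\beta$ so that $|y_k|\le\chi$. Then $y$ is a profile, and it depends continuously on $\gamma$.

*Step 4. The flow.* Identify $(w,\theta)$ with $w+i\theta$. Then $R$ is multiplication by $-i$, and $D(x)z=\cosh(x/2)z+\sinh(x/2)\bar z$. From (11) at $\zeta=1$, we get $\tanh((y_{k+1}-y_k)/2)=\alpha_k$. Hence $Y_k=D(-y_k)\Psi_{kh}(\sigma)(w+i\theta)$ satisfies
$$Y_{k+1}=D(y_k-y_{k+1})\,e^{-i\sigma h}Y_k=\frac{e^{-i\sigma h}Y_k-\alpha_ke^{i\sigma h}\overline{Y_k}}{\sqrt{1-\alpha_k^2}}.$$
Comparing with (11) gives, by induction,
$$Y_k=e^{ik\sigma h}\big(w\,\varphi_k(\zeta)+i\theta\,\psi_k(\zeta)\big),\qquad\zeta=e^{-2i\sigma h}.\tag{14}$$
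At $\sigma=\sigma_j$, we have $e^{iN\sigma h}=1$ and $Q(\zeta_j)=0$. So $\Psi_{Nh}(\sigma_j)$ is multiplication by the unit complex number $\overline{P_0(\zeta_j)}\,e^{-i\gamma_j}$.

By (13) and the Cauchy–Schwarz inequality, for $|\zeta|=1$,
$$\sum_{k<N}|\varphi_k(\zeta)|^2=\sup_{\deg p<N}\frac{|p(\zeta)|^2}{\int|p|^2\mu_+\,d\lambda}\le2N.$$
The same holds for $\psi_k$, with $\mu_-$. Together with (14), this gives $\int_0^{Nh}\|\Psi_t\|^2dt\le4e^\chi Nh$.

Finally, repeat the profile $l=\lceil3\pi/\epsilon\rceil$ times, so that $T_0=lNh\le Cd$. Let $\vartheta_j^0\in[-\pi,\pi]$ be an argument of $\overline{P_0(\zeta_j)}^{\,l}$, and choose $\gamma_j=(\vartheta_j^0-\vartheta_j)/l$. The total rotation is then $\vartheta_j$. Each repetition ends in a rotation, so the integral bounds add up. ∎

### 4.3 Construction of the Policy

*Proof (For Theorem 1(ii)).*

*Step 1. Resonances.* For $s\in[1/4,1/2]$, consider the profile equal to $0$ for a time $\pi/(2s)$ and then to $\chi$ for the same time. Let $M_s(\sigma)$ be its bilinear flow. We have
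$$M_s(s)=D(\chi)RD(-\chi)R=-D(2\chi),$$
whose spectral radius is $e^\chi$.

By compactness, there are $s_1,\dots,s_m$, depending only on $\chi$, such that for each $\sigma\in[1/4,1/2]$ some $M_{s_i}(\sigma)$ has spectral radius at least $e^{\chi/2}$. All these matrices have determinant one. The least singular value of $M_{s_i}(\sigma)^k$ is therefore at most $1$ for every $i$, and at most $e^{-k\chi/2}$ for some $i$.

*Step 2. One episode.* Fix unit vectors $z_1,\dots,z_d\in\mathbb R^2$, an integer $k$, and a parameter $\xi_0\in[-\chi,\chi]$. Start the bilinear flow from the vectors $D(-\xi_0)z_j$. For $i=1,\dots,m$, do the following:

- use Proposition 3 to turn each mode $j$ onto a most contracted direction of $M_{s_i}(\sigma_j)^k$;
- run $k$ periods of the $i$-th resonance.

This defines a profile of fixed duration $T_1\le C_3(d+k)$, with $C_3\ge1$ depending only on $a$. It satisfies
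$$|\Psi_{T_1}(\sigma_j)D(-\xi_0)z_j|\le e^{\chi/2-k\chi/2}\qquad\text{for every }j.$$

Since $D(-\xi_0)$ preserves quadrants, the first rotation angles can be chosen in $[-2\pi,2\pi]$ continuously in $\xi_0$. The later angles do not depend on $\xi_0$. Solving (9) thus gives a continuous map $\xi_0\mapsto\xi(0)$ of $[-\chi,\chi]$ into itself. Choose $\xi_0$ to be a fixed point. Since $\cosh x\le4$, (10) gives
$$|\Phi_{T_1}(\sigma_j)z_j|\le\exp\big(4\rho C_3(d+k)+\chi/2-k\chi/2\big).$$

Suppose $\rho\le\chi/(16C_3)$, and take $k=\lceil(16C_3\rho d+8)/\chi\rceil$. Then $T_1\le Cd$ and
$$|\Phi_{T_1}(\sigma_j)z_j|<1/2\qquad\text{for every }j.\tag{15}$$
Completed rotations have norm one, and the resonances last at most $Ck$ in total. Also $\|\Psi_t^{-1}\|=\|\Psi_t\|$. Proposition 3 and (10) therefore give, with $\Gamma=Ce^{C\rho d}$,
$$\|\Phi_{T_1}(\sigma_j)\|^2<\Gamma,\qquad\int_0^{T_1}\|\Phi_t(\sigma_j)^{\pm1}\|^2dt<\Gamma T_1.\tag{16}$$
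These inequalities are strict, so $x$ may be replaced by a close admissible step function. By compactness of the set of $d$-tuples of unit vectors, finitely many such schedules suffice to obtain (15) for all $(z_1,\dots,z_d)$.

*Step 3. Adding the noise.* At each time $lT_1$, observe the directions of the modes, assigning any fixed direction to a zero mode. Until time $(l+1)T_1$, run the first schedule in the finite list that satisfies (15) for these directions.

Measure $t$ from the start of an episode. The Itô isometry for (8), together with (16), gives
$$\mathbb E\big[|z_j(t)|^2\,\big|\,\mathcal F_0\big]\le|\Phi_t(\sigma_j)z_j(0)|^2+C\|\Phi_t(\sigma_j)\|^2\,\Gamma T_1.\tag{17}$$
In particular,
$$\mathbb E|z_j((l+1)T_1)|^2\le\tfrac14\mathbb E|z_j(lT_1)|^2+C\Gamma^2T_1,$$
so $\limsup_l\mathbb E|z_j(lT_1)|^2\le C\Gamma^2T_1$. Averaging (17) over an episode and using (16) bounds the long-run error of each mode by $C\Gamma^3T_1$. The sum over the $d$ modes is at most $Cd^2e^{C\rho d}$. ∎

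## 5 Implications for GANs Training

**Some remarks.**

- *Feedback is necessary.* For a deterministic schedule, only one sequence of cells occurs in the proof of Proposition 2. The term $\log\mathcal N$ disappears, and letting $r\to0$ shows that the error is infinite. By Theorem 1(ii), feedback makes it finite within any clipping interval, for all $\rho$ below a threshold that does not depend on $d$.

- *The affordable nonconvexity is of order $\log d/d$.* For a sequence $0\le\rho_d\le c$, Theorem 1 shows that $\inf_A\mathcal E(g_{A,\rho_d})$ is polynomially bounded in $d$ if and only if $\rho_d=O(\log d/d)$.

- *The games themselves are easy.* Consensus optimization (Mescheder et al., 2017) replaces the drift by $(J-H^2)q$. For $g_{A_d,\rho}$ with $\rho\le1/32$, we have $q^\top(J-H^2)q\le-|q|^2/32$. With unit additive noise, the long-run error is then at most $32d$. For small fixed $\rho>0$, changing the update direction is thus exponentially better than any control of the two learning rates.

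- *Scope.* The results concern the diffusion (1) with $u^{\min}>0$ and a quadratic objective. They do not cover momentum or vanishing rates. With one rate per coordinate, Theorem 2 gives nothing beyond (2). The exact constant in the exponent of Theorem 1, and the sharpness of the second bound in Theorem 2, remain open.
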